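# Convergence of the Geometric Proximal Gradient Method for Simplex Constrained Least Squares under Arbitrary Reduction of the Regularization Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the geometric proximal gradient method of Xiao and Bai for sparse least squares regression on the probability simplex. The method lowers its regularization parameter adaptively, but its iterates were known to converge only if the parameter eventually stops changing. We remove this assumption and bound the length of the iterates uniformly over all starting points and all times at which the parameter is lowered. For small or vanishing parameters we obtain convergence rates with no condition on the data. For prescribed nonsummable vanishing parameters and a small stepsize, almost every start leads to a sparse limit. An example shows that the descent conditions used here do not force convergence for a general polynomial loss.

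## 1 Introduction

This paper concerns sparse solutions of the problem

$$
\min_{x\in\mathcal K}\ h(x):=\tfrac12\|Ax-b\|^2,\qquad \mathcal K:=\{x\in\mathbb R^n : \mathbf 1^Tx=1,\ x\ge 0\},\tag{1.1}
$$

where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ are arbitrary. Xiao and Bai [21] substituted $x=y\odot y$, added the penalty $\lambda\|y\|_1$, and applied a proximal gradient method on the unit sphere whose line search also lowers $\lambda$. Their main result [21, Theorem 3.9], based on the Kurdyka–Łojasiewicz (KL) technique of [2], states that the iterates converge to a critical point *if $\lambda_k$ is constant for all large $k$*. This is a condition on the outcome of the run, and it can fail already for $n=2$ (Example 5.1).

Several related results have appeared since. Li et al. [14] and Tang and Toh [19] studied the same substitution without the penalty, and Ouyang [17] determined its effect on KL exponents. Other sparse methods on the simplex were given in [4, 5, 18]. For unconstrained $\ell_p$ regularized least squares with a fixed parameter, Hu et al. [9] had proved linear convergence when the limit is a local minimizer.

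There are also KL frameworks that admit errors or changing parameters. Frankel et al. [6] allowed summable errors in the subgradient condition. Xu et al. [22, Theorem 3.1] allowed further perturbations, which for nonvanishing stepsizes must be $O(k^{-r})$ with $r>1$. Tao [20] treated variable smoothing under a weighted summability condition on a prescribed schedule. In the method of [21], the iterates decide when $\lambda_k$ drops, so no decay rate or regularity of $\{\lambda_k\}$ is available.

We prove the following, where $\lambda_*=\lim\lambda_k$.

* Every run converges to a critical point. Its length is bounded independently of the starting point and of the times at which $\lambda_k$ drops (Theorem 3.8). Convergence holds, more generally, for every nonincreasing sequence $\lambda_k\to0$.
* If $\lambda_*$ is zero or small and $\sum\lambda_k=\infty$, the error is $O(q^k+\sum_{j\le k}q^{k-j}(\lambda_j-\lambda_*))$, where $q<1$ does not depend on $\{\lambda_k\}$. When $\lambda_*=0$, the limit belongs to an explicit finite set. If $\sum\lambda_k<\infty$, the error is $O(k^{-1/2}+\sum_{j\ge k/4}\lambda_j)$ (Theorem 3.9).
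* For a small fixed stepsize and prescribed $\lambda_k\downarrow0$ with $\sum\lambda_k=\infty$, almost every run ends with at most $\operatorname{rank}A+1$ nonzero entries (Theorem 4.1).

These results do not follow from semialgebraicity and the usual descent conditions. Example 5.2 gives a divergent sequence that satisfies those conditions for a polynomial loss of degree five. Our proof uses the convexity of $h$ together with the strict concavity of the penalty as a function of $x$.

Two ideas come from earlier work. Uniform length bounds for a single fixed function are due to Kurdyka [12] and, in discrete time, Josz [11]. The role of the condition $\sum\lambda_k=\infty$ is familiar from convex hierarchical minimization [3].

Our notation is as follows. The symbol $\odot$ is the entrywise product, $|y|$ is the entrywise absolute value, $\operatorname{sign}(0)=0$, $e_i$ is the $i$th unit vector, and $[n]=\{1,\dots,n\}$. The unit sphere of $\mathbb R^n$ is $\mathcal S$. For nonempty $J\subset[n]$, let $\mathcal S_J$ and $\mathcal K_J$ be the sets of points of $\mathcal S$ and $\mathcal K$ supported in $J$, and let $\Omega_J=\{y\in\mathcal S_J: y_i>0\text{ for all }i\in J\}$.

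Section 2 recalls the method, and Section 3 proves convergence and the rates. Section 4 treats sparsity and stochastic matrix constraints. Section 5 contains the two examples, and Section 6 concludes. Three classical tools are stated in the Appendix.

## 2 The geometric proximal gradient method

In this section we recall the model and the algorithm, and isolate the properties used in the analysis.

### 2.1 Reformulation

We always write $x=y\odot y$ and $x^*=y^*\odot y^*$. For $y\in\mathcal S$ and $\lambda\ge0$, define

$$
f(y)=h(x),\qquad F(\lambda,y)=f(y)+\lambda\|y\|_1,\qquad v(\lambda,y)=(\mathrm{Id}-yy^T)\big(\nabla f(y)+\lambda\operatorname{sign}(y)\big).
$$

A point $y\in\mathcal S$ is critical for $F(\lambda,\cdot)$ if $0\in\nabla f(y)+\lambda\,\partial\|y\|_1+\mathbb Ry$. Since $\nabla f(y)=2y\odot\nabla h(x)$ vanishes off the support of $y$, this is equivalent to $v(\lambda,y)=0$. Neither $F$ nor $\|v\|$ changes when $y$ is replaced by $|y|$.

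On $\Omega_J$, the function $F$ agrees with the polynomial $F_J(\lambda,y)=f(y)+\lambda\sum_{i\in J}y_i$, and $v(\lambda,\cdot)$ is the Riemannian gradient of $F_J(\lambda,\cdot)$ on $\mathcal S_J$. With $s(x)=\nabla h(x)-\langle\nabla h(x),x\rangle\mathbf 1$, we have $v(0,y)=2y\odot s(x)$ and

$$
v_i(\lambda,y)=2y_is_i(x)+\lambda(1-\|y\|_1y_i)\qquad(y\in\Omega_J,\ i\in J).\tag{2.1}
$$

### 2.2 The algorithm and descent sequences

Given $y\in\mathcal S$, put $z=y-\alpha\nabla f(y)$ and $w=\operatorname{sign}(z)\odot\max(|z|-\alpha\lambda\mathbf 1,0)$. Let $T_{\alpha,\lambda}(y)=w/\|w\|$ if $w\ne0$. Otherwise let $T_{\alpha,\lambda}(y)=\pm e_t$, where $t$ maximizes $|z_t|$ and the sign is $+$ exactly when $z_t\ge0$. This point minimizes $\frac1{2\alpha}\|\cdot-z\|^2+\lambda\|\cdot\|_1$ over $\mathcal S$; see [21, Theorem 3.2] and [10, Lemma D.1].

**Algorithm 1** (Xiao and Bai [21]).

* **Step 0.** Fix $y^0\in\mathcal S$, positive numbers $\alpha_0,\lambda_0,\gamma_1,\gamma_2,\delta_1,\delta_2$, and $\rho_1,\rho_2,\rho_3\in(0,1)$. Put $k=0$.
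* **Step 1.** Put $\alpha=\alpha_0$, $\lambda=\lambda_k$ and $\bar y=T_{\alpha,\lambda}(y^k)$.
* **Step 2.** While $F(\lambda,\bar y)>F(\lambda,y^k)-\frac{\gamma_2}2\|\bar y-y^k\|^2$:
  * $\alpha\leftarrow\max\{\gamma_1,\rho_1\alpha\}$;
  * if $F(\lambda,\bar y)>\delta_1F(\lambda,y^k)$, then $\alpha\leftarrow\max\{\gamma_1,\rho_2\alpha\}$;
  * if $|F(\lambda,\bar y)-F(\lambda,y^k)|<\delta_2F(\lambda,y^k)$, then $\lambda\leftarrow\rho_3\lambda$;
  * $\bar y\leftarrow T_{\alpha,\lambda}(y^k)$.
* **Step 3.** Put $y^{k+1}=\bar y$ and $\lambda_{k+1}=\lambda$, increase $k$ by one, and return to Step 1.

Let $L_f=6\|A^TA\|_2+2\|A^Tb\|$, a Lipschitz constant of $\nabla f$ on the unit ball. Any trial with $\alpha\le1/(L_f+\gamma_2)$ is accepted [21, Lemmas 3.3 and 3.5]. We take $\gamma_1\le1/(L_f+\gamma_2)$, as in the experiments of [21], so that Step 2 terminates.

**Definition 2.1.** Let $a,\beta>0$ and $d_k=\|y^{k+1}-y^k\|$. A sequence $(\lambda_k,y^k)$ with $y^k\in\mathcal S$ and $0<\lambda_{k+1}\le\lambda_k$ is a *descent sequence* if, for all $k$,

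* (H1) $a\,d_k^2\le F(\lambda_{k+1},y^k)-F(\lambda_{k+1},y^{k+1})$;
* (H2) $\|v(\lambda_{k+1},y^{k+1})\|\le\beta d_k$;
* (H3) $\operatorname{supp}y^{k+1}\subset\operatorname{supp}y^k$ whenever $d_k<1$.

For constant $\lambda_k$, (H1) and (H2) are the conditions of Attouch et al. [1].

**Lemma 2.2.** *Algorithm 1 generates a descent sequence with $a=\gamma_2/2$ and $\beta=L_f+1/\min\{\alpha_0,\gamma_1\}$.*

*Proof.* (H1) is the exit test of Step 2. Optimality in the subproblem gives

$$
0\in\nabla f(y^k)+\alpha^{-1}(y^{k+1}-y^k)+\lambda_{k+1}\partial\|y^{k+1}\|_1+\mathbb Ry^{k+1}.
$$

Project onto the vectors that are orthogonal to $y^{k+1}$ and supported in $\operatorname{supp}y^{k+1}$. This shows that $v(\lambda_{k+1},y^{k+1})$ is the projection of $\nabla f(y^{k+1})-\nabla f(y^k)-\alpha^{-1}(y^{k+1}-y^k)$, which gives (H2).

Finally, $\operatorname{supp}w\subset\operatorname{supp}y^k$. Hence a new index $t$ can enter the support only if $y^{k+1}=\pm e_t$, and then $d_k=\sqrt2$. ∎

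From now on we write $\hat y^k=|y^k|$, $\Delta_k=\lambda_k-\lambda_{k+1}$ and $D_k=d_k+\Delta_k$. The points $\hat y^k$ satisfy (H1) and (H2) with the same numbers $d_k$, and $\|\hat y^{k+1}-\hat y^k\|\le d_k$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $A,b,a,\beta$ and may change from line to line.

## 3 Convergence analysis

In this section we separate the steps of size at least a fixed multiple of $\lambda_{k+1}$ from the shorter ones. The former are controlled by a desingularizing function that depends on $\lambda$. The latter occur only near finitely many points, where $F$ has an exact normal form.

### 3.1 Nearly critical points for small $\lambda$

Let $y^*\in\mathcal S$ satisfy $y^*\ge0$ and $v(0,y^*)=0$. Put $I=\operatorname{supp}y^*$ and $s^*=s(x^*)$, so that $s_i^*=0$ for $i\in I$. For $x\in\mathcal K$, put $r=A(x-x^*)$ and $u=s(x)-s^*$. Then

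$$
h(x)-h(x^*)=\langle s^*,x\rangle+\tfrac12\|r\|^2.\tag{3.1}
$$

Since $\langle\nabla h(x),x\rangle=\langle Ax-b,Ax\rangle$ is a smooth function of $Ax$, we also have

$$
u\in A^Tr+\mathbb R\mathbf 1,\qquad\|u\|\le C\|r\|.\tag{3.2}
$$

Consider the linear system in $p$ given by $Ap=r$, $\mathbf 1^Tp=0$ and $\min(0,x-x^*)\le p\le\max(0,x-x^*)$. It is solved by $x-x^*$, and the origin can violate only the equation $Ap=r$. By Hoffman's bound (Lemma A.1) and (3.2), it has a solution with

$$
\|p\|_1\le C\|r\|,\qquad\|r\|^2=\langle u,p\rangle.\tag{3.3}
$$

The exponent $3/4$ in the next lemma is known at global minimizers [17]. We need it at all critical points, so we give a proof.

**Lemma 3.1.** *The set $\mathcal V$ of critical values of $f$ on $\mathcal S$ is finite, and $\operatorname{dist}(f(y),\mathcal V)^{3/4}\le C\|v(0,y)\|$ for all $y\in\mathcal S$.*

*Proof.* Let $y$ be close to a point $y^*$ as above, and put $\Gamma^2=\sum_ix_is_i(x)^2=\frac14\|v(0,y)\|^2$. For every $i$ we have $|p_i|\le x_i$, $|u_i|\le|s_i(x)|$ and $|s_i^*|\le2|s_i(x)|$. The last inequality gives $\langle s^*,x\rangle=O(\Gamma^2)$. The first two, with (3.3) and the Cauchy–Schwarz inequality, give

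$$
\|r\|^2\le\|p\|_1^{1/2}\,\Gamma\le C\|r\|^{1/2}\,\Gamma .
$$

By (3.1), $|f(y)-f(y^*)|=O(\Gamma^{4/3})$ near $y^*$. By sign symmetry this holds near every critical point. In particular, $f$ is locally constant on its critical set. Both assertions now follow from compactness. ∎

Let $E_0=\{w\in\mathbb R^n:\operatorname{supp}w\subset I,\ \mathbf 1^Tw=0,\ Aw=0\}$.

**Definition 3.2.** A point $y^*\in\mathcal S_J$ with $y^*\ge0$ and $v(0,y^*)=0$ is a *$J$-anchor* if

$$
s_i^*<0\ \text{ for all }i\in J\setminus I,\qquad\sum_{i\in I}\frac{w_i}{y_i^*}=0\ \text{ for all }w\in E_0 .
$$

By (3.1), the minimizers of $h$ on $\mathcal K_I$ form the polytope $\mathcal K_I\cap(x^*+E_0)$. The second condition says that $x^*$ maximizes the strictly concave function $\sum_{i\in I}\sqrt{x_i}$ on this polytope. An anchor is therefore determined by its support, and **there are at most $2^n-1$ anchors**.

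**Lemma 3.3.** *Let $y^j\in\Omega_J$ and $\lambda_j>0$ satisfy $y^j\to y^*$, $\lambda_j\to0$ and $v(\lambda_j,y^j)/\lambda_j\to0$. Then $y^*$ is a $J$-anchor.*

*Proof.* Clearly $v(0,y^*)=0$. We drop the index $j$. By (2.1),

$$
\frac{2u_i}{\lambda}\to\|y^*\|_1-\frac1{y_i^*}\quad(i\in I),\qquad\frac{2y_i(s_i^*+u_i)}{\lambda}\to-1\quad(i\in J\setminus I).\tag{3.4}
$$

By (3.2), $u\perp E_0$. So the first limit gives the second condition of Definition 3.2. The second limit gives $s_i^*\le0$ for $i\in J\setminus I$, and it remains to exclude equality. For large $j$, we estimate the terms of $\|r\|^2=\sum_{i\in J}u_ip_i$.

* If $i\in I$, then $u_i=O(\lambda)$, so $u_ip_i=O(\lambda\|r\|)$ by (3.3).
* If $s_i^*<0$, then $y_i=O(\lambda)$, so $0\le p_i\le x_i=O(\lambda^2)$. Hence $u_ip_i=O(\lambda^2\|r\|)$ by (3.2).
* If $i\notin I$ and $s_i^*=0$, then $u_i<0$ and $p_i\ge0$, so $u_ip_i\le0$.

Thus $\|r\|=O(\lambda)$, and $u=O(\lambda)$ by (3.2). For an index of the third kind this gives $y_iu_i/\lambda\to0$, contradicting (3.4). ∎

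The next lemma shows that, near an anchor, every direction with curvature of order $\lambda$ is repelling.

**Lemma 3.4.** *Let $y^*$ be a $J$-anchor. Near $(0,y^*)\in\mathbb R\times\mathcal S_J$ there is a smooth map $\Theta(\lambda,y)=(\xi,\zeta)$ such that $\Theta(0,y^*)=0$, each $\Theta(\lambda,\cdot)$ is a chart, and*

$$
F_J(\lambda,y)=c_0(\lambda)+Q(\xi)-\lambda\|\zeta\|^2,\qquad Q(\xi)=\sum_i\pm\xi_i^2 .\tag{3.5}
$$

*Here $\zeta$ has dimension $\dim E_0$, and $Q$ has $|J\setminus I|$ negative squares. At $(0,y^*)$, the metric of $\mathcal S_J$ is block diagonal with respect to $(\xi,\zeta)$.*

*Proof.* Let $N=J\setminus I$. Let $E_1$ be the orthogonal complement of $E_0$ in $\{w:\operatorname{supp}w\subset I,\ \mathbf 1^Tw=0\}$ for the inner product $\sum_{i\in I}w_iw_i'/x_i^*$. The relations

$$
x_I=(1-\|y_N\|^2)x_I^*+w^1_I+w^0_I,\qquad y_I=\sqrt{x_I},\qquad w^1\in E_1,\ w^0\in E_0,
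$$

define coordinates $(\eta,w^0)$ near $y^*$, where $\eta=(y_N,w^1)$. The metric at $y^*$ is block diagonal in $(\eta,w^0)$. By (3.1),

$$
f(y)=f(y^*)+\sum_{i\in N}s_i^*y_i^2+\frac12\Big\|Aw^1+\sum_{i\in N}y_i^2A(e_i-x^*)\Big\|^2 .
$$

This expression does not involve $w^0$. Since $s_i^*<0$ on $N$ and $A$ is injective on $E_1$, it has a nondegenerate critical point of index $|N|$ at $\eta=0$.

Lemma A.2, with parameters $(\lambda,w^0)$, gives $F_J=G(\lambda,w^0)+Q(\xi)$, where $G$ is the critical value in $\eta$. For $\lambda=0$ the critical point is $\eta=0$, so $G(0,w^0)=f(y^*)$. Hence $G=f(y^*)+\lambda G_1$ with $G_1$ smooth, and

$$
G_1(0,w^0)=\partial_\lambda G(0,w^0)=\sum_{i\in I}\sqrt{x_i^*+w_i^0}.
$$

By Definition 3.2 this function is critical at $w^0=0$, and its Hessian there is negative definite. Lemma A.2, with parameter $\lambda$, gives $G_1=c_1(\lambda)-\|\zeta\|^2$. This proves (3.5).

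The block structure of the metric is preserved, because $\zeta$ does not depend on $\eta$, and $\xi$ vanishes whenever $\lambda=0$ and $\eta=0$. ∎

There are finitely many pairs $(J,y^*)$. Fix $\varrho\in(0,1)$ so small that distinct anchors are more than $6\varrho$ apart, and each $\Theta$ is defined on a neighborhood of the compact set $\{0\le\lambda\le\varrho,\ \|y-y^*\|\le3\varrho\}$. On this set $\Theta$ is bounded and Lipschitz, and (3.5) gives

$$
\|\xi\|+\lambda\|\zeta\|\le C\|v(\lambda,y)\|\qquad(y\in\Omega_J).\tag{3.6}
$$

### 3.2 Two length estimates

We begin with a lemma on real numbers. The function $\Psi$ below is a KL desingularizing function whose slope is capped at $1/\tau$, with the convention $1/0=\infty$.

**Lemma 3.5.** *Let $\mathcal W\subset\mathbb R$ be finite and nonempty, $\theta\in(0,1)$, $\omega(t)=\operatorname{dist}(t,\mathcal W)^\theta$ and $a,L>0$. Put $\kappa=2L/a$, $K=(L+1)(1+\kappa)$ and*

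$$
\Psi(\tau,t)=\int_0^t\min\Big\{\frac1\tau,\frac K{\omega(\sigma)}\Big\}\,d\sigma\qquad(\tau\ge0).
$$

*i) With $C$ depending only on $\mathcal W,\theta,K$,*

$$
|\Psi(\tau,t)-\Psi(\tau,t')|\le C|t-t'|^{1-\theta},\qquad|\Psi(\tau,t)-\Psi(\tau',t)|\le C\big|\tau^{1/\theta-1}-(\tau')^{1/\theta-1}\big|.
$$

*ii) Let $d,\tau\ge0$ and $t,t',g\in\mathbb R$ satisfy*

$$
ad^2\le t-t'+\tau g,\qquad|g|\le Ld,\qquad\omega\le L(d+\tau)\ \text{ between }t\text{ and }t'.
$$

*Then $P=\Psi(\tau,t)-\Psi(\tau,t')$ satisfies*

$$
P+g\ge\min\{d,\,ad^2/\tau\},\qquad P\ge d-\frac{(L+1)^2}{4a}\,\tau,
$$

*where the minimum is read as $d$ if $\tau=0$.*

*Proof.* i) The integrand is at most $K\sum_{t_0\in\mathcal W}|\sigma-t_0|^{-\theta}$, which gives the first bound. Its derivative in $\tau$ is $-\tau^{-2}$ where $\omega(\sigma)<K\tau$, and zero where $\omega(\sigma)>K\tau$. The set $\{\omega<K\tau\}$ has measure at most $2|\mathcal W|(K\tau)^{1/\theta}$. Integrating in $\tau$ gives the second bound.

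ii) If $d=0$, then $g=0$ and $P\ge0$. So let $d>0$.

Suppose that $L(d+\tau)\le K\tau$. Then the integrand equals $1/\tau$ between $t$ and $t'$. Thus $P\ge ad^2/\tau-g\ge ad^2/\tau-Ld$, and both claims follow.

Suppose instead that $L(d+\tau)>K\tau$. Then $d>\kappa\tau$, so $t-t'\ge ad^2-L\tau d\ge ad^2/2$. Between $t'$ and $t$ the integrand is at least

$$
\frac K{L(d+\tau)}\ge\frac{K\kappa}{L(1+\kappa)d}=\frac{2(L+1)}{ad}.
$$

Hence $P\ge(L+1)d$, and both claims follow again. ∎

Our first estimate is global.

**Lemma 3.6.** *Every descent sequence with $\lambda_0\le1$ satisfies, for all $k<l$,*

$$
\operatorname{dist}(f(y^k),\mathcal V)^{3/4}\le C(d_k+\lambda_{k+1}),\tag{3.7}
$$

$$
\sum_{j\ge0}\min\{d_j,\,ad_j^2/\lambda_{j+1}\}\le C,\tag{3.8}
$$

$$
\sum_{j=k}^{l-1}d_j\le C\Big(|f(y^k)-f(y^l)|^{1/4}+\lambda_k^{1/3}+\sum_{j=k+1}^l\lambda_j\Big).\tag{3.9}
$$

*Proof.* Let $\omega=\operatorname{dist}(\cdot,\mathcal V)^{3/4}$. Every number $\sigma$ between $f(y^j)$ and $f(y^{j+1})$ equals $f(y)$ for some $y$ on the shorter great circle arc from $\hat y^j$ to $\hat y^{j+1}$. Such a point satisfies $\|y-\hat y^{j+1}\|\le d_j$. Lemma 3.1 and (H2) give

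$$
\omega(\sigma)\le C\|v(0,y)\|\le C\big(\|v(0,\hat y^{j+1})\|+d_j\big)\le L(d_j+\lambda_{j+1})
$$

for a constant $L\ge\sqrt n$. This includes (3.7).

By (H1), Lemma 3.5 ii) applies with $d=d_j$, $\tau=\lambda_{j+1}$, $t=f(y^j)$, $t'=f(y^{j+1})$ and $g=g_j:=\|y^j\|_1-\|y^{j+1}\|_1$. Call the resulting difference $P_j$. By Lemma 3.5 i) and the monotonicity of $\lambda_j$,

$$
\sum_{j=k}^{l-1}P_j\le\Psi(\lambda_k,f(y^k))-\Psi(\lambda_l,f(y^l))+C\lambda_k^{1/3}\le C\big(|f(y^k)-f(y^l)|^{1/4}+\lambda_k^{1/3}\big).
$$

The $g_j$ telescope. The two conclusions of Lemma 3.5 ii) now yield (3.8) and (3.9). ∎

Our second estimate controls all steps taken near an anchor.

**Lemma 3.7.** *There is $\lambda^\circ\in(0,\varrho]$, depending only on $A,b,a,\beta$, with the following property. Suppose that a descent sequence satisfies $\lambda_{k_0}\le\lambda^\circ$, and that $\hat y^k\in\Omega_J$ lies within $3\varrho$ of a fixed $J$-anchor for $k_0\le k\le k_1$. Put $(\xi^k,\zeta^k)=\Theta(\lambda_k,\hat y^k)$. Then*

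$$
\sum_{k=k_0}^{k_1-1}d_k\le C\big(\|\xi^{k_0}\|+\|\xi^{k_1}\|+\|\zeta^{k_1}\|+\lambda_{k_0}-\lambda_{k_1}\big).\tag{3.10}
$$

*Proof.* The constants in this proof do not depend on $\lambda^\circ$. Put $Q_k=Q(\xi^k)$, $\mu_k=\|\zeta^k\|$ and $\tau_k=\lambda_{k+1}(\mu_k+\mu_{k+1})$. By (3.6) and (H2), $\|\xi^{k+1}\|+\lambda_{k+1}\mu_{k+1}\le Cd_k$. Since $\Theta$ is Lipschitz,

$$
\|\xi^k\|+\|\xi^{k+1}\|+|\mu_{k+1}-\mu_k|+\tau_k\le CD_k .\tag{3.11}
$$

The point $\Theta(\lambda_{k+1},\hat y^k)$ lies within $C\Delta_k$ of $(\xi^k,\zeta^k)$. By (3.11), the values of $Q(\xi)-\lambda_{k+1}\|\zeta\|^2$ at these two points differ by at most $C\Delta_kD_k$. Therefore (H1) and (3.5) give

$$
ad_k^2\le Q_k-Q_{k+1}+\tau_k(\mu_{k+1}-\mu_k)+C\Delta_kD_k .
$$

Choose $\varepsilon_0\in(0,1)$ so that the last term is at most $ad_k^2/2$ whenever $\Delta_k\le\varepsilon_0d_k$. For such $k$, (3.11) shows that Lemma 3.5 ii) applies with $a/2$ in place of $a$, a constant $L$, $\omega(t)=|t|^{1/2}$, $\tau=\tau_k\le Cd_k$ and $g=\mu_{k+1}-\mu_k$. With the corresponding $\Psi$ we obtain

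$$
c\,d_k\le\Psi(\tau_k,Q_k)-\Psi(\tau_k,Q_{k+1})+\mu_{k+1}-\mu_k+C\Delta_k .\tag{3.12}
$$

If $\Delta_k>\varepsilon_0d_k$, then $D_k\le C\Delta_k$. Since $|\Psi(\tau,Q(\xi))|\le2K\|\xi\|$, (3.11) shows that every term of (3.12) is $O(\Delta_k)$. So (3.12) holds for these $k$ too, after enlarging $C$.

To telescope (3.12), put $\sigma_k=2\lambda_k\mu_k$ and $W_k=\Psi(\sigma_k,Q_k)-\mu_k$. By (3.11),

$$
|\tau_k-\sigma_k|+|\tau_k-\sigma_{k+1}|\le C(\lambda^\circ d_k+\Delta_k).
$$

Here $\theta=1/2$, so $\Psi$ is Lipschitz in $\tau$ by Lemma 3.5 i). Hence

$$
c\,d_k\le W_k-W_{k+1}+C\Delta_k+C\lambda^\circ d_k .
$$

Choose $\lambda^\circ$ with $C\lambda^\circ\le c/2$ and sum over $k$. ∎

### 3.3 Global convergence

We can now prove the main result.

**Theorem 3.8.** *There is $\bar\lambda>0$, depending only on $A,b,a,\beta$, with the following property. For every finite set $\Lambda\subset(\bar\lambda,\infty)$ there is a constant $C_\Lambda$ such that every descent sequence with all $\lambda_k\in(0,\bar\lambda]\cup\Lambda$ satisfies*

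$$
\sum_{k=0}^\infty\|y^{k+1}-y^k\|\le C_\Lambda .
$$

*The support of $y^k$ is eventually a fixed set $J$, and $y^k$ converges to a critical point $y^*$ of $F(\lambda_*,\cdot)$. If $\lambda_*>0$, then $\operatorname{supp}y^*=J$.*

*In particular, every descent sequence with $\lambda_k\to0$ converges. Every run of Algorithm 1 converges, and its length is bounded by a constant that depends only on $A,b,\alpha_0,\gamma_1,\gamma_2,\lambda_0,\rho_3$.*

*Proof.* By Lemma 3.3 and compactness, there is $\varepsilon\in(0,\varrho]$ such that, for every $J$,

$$
y\in\Omega_J,\quad0<\lambda\le\varepsilon,\quad\|v(\lambda,y)\|\le\beta\varepsilon\lambda\quad\Longrightarrow\quad y\text{ is within }\varrho\text{ of a }J\text{-anchor}.\tag{3.13}
$$

Put $\bar\lambda=\min\{\varepsilon,\lambda^\circ\}$. Below, "bounded" means bounded in terms of $A,b,a,\beta,\Lambda$.

By (H1) and the monotonicity of $\lambda_k$, we have $a\sum d_k^2\le F(\lambda_0,y^0)$. So the number of steps with $d_k\ge1$ is bounded. By (H3), so is the number of changes of support. Remove the steps that change the support and those at which $\lambda_k$ leaves a value in $\Lambda$. Their number is bounded, and each has length at most $2$. What remains is a bounded number of stretches of consecutive indices, each with a constant support $J$. We bound the length of one stretch.

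*Case 1: $\lambda_k\equiv\lambda\in\Lambda$ on the stretch.* Apply Lemma A.3 to $F_J(\lambda,\cdot)$ on $\mathcal S_J$, and let $\omega=\operatorname{dist}(\cdot,\mathcal W)^\theta$ be the resulting function. The arc argument of Lemma 3.6 gives $\omega\le Ld_k$ between $F(\lambda,y^k)$ and $F(\lambda,y^{k+1})$, with $L$ bounded. Lemma 3.5 ii) with $\tau=g=0$ yields

$$
d_k\le\Psi(0,F(\lambda,y^k))-\Psi(0,F(\lambda,y^{k+1})).
$$

The right side telescopes to a bounded quantity.

*Case 2: $\lambda_k\le\bar\lambda$ on the stretch.* Call step $k$ *short* if $d_k\le\varepsilon\lambda_{k+1}$, and *long* otherwise. By (3.8), applied from the start of the stretch, the long steps have bounded total length. After a short step, $\hat y^{k+1}$ is within $\varrho$ of a $J$-anchor by (H2) and (3.13), and $\hat y^k$ is within $2\varrho$ of it.

A *visit* is a maximal interval of the stretch on which $\hat y^k$ stays within $3\varrho$ of one $J$-anchor and which contains a short step. Visits are disjoint, and every short step lies in one. By Lemma 3.7, each visit has bounded length. Between the last short step of a visit and the first short step of the next, all steps are long. During them the distance to the anchor of the earlier visit grows from at most $\varrho$ to more than $3\varrho$. Hence the number of visits is bounded, and so is the length of the stretch.

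This proves the length bound, and so $y^k\to y^*$. By (H2), $v(\lambda_k,\hat y^k)\to0$. If $\lambda_*=0$, it follows that $v(0,y^*)=0$. If $\lambda_*>0$, an index $i\in J$ with $y_i^*=0$ would give $v_i\to\lambda_*$ in (2.1), which is impossible. Thus $|y^*|\in\Omega_J$, and $v(\lambda_*,y^*)=0$ by continuity.

A sequence $\lambda_k\to0$ takes finitely many values above $\bar\lambda$. For Algorithm 1, use Lemma 2.2 and $\Lambda=\{\lambda_0\rho_3^j:j\ge0\}\cap(\bar\lambda,\infty)$. ∎

### 3.4 The limit and the rate of convergence

The next theorem needs no rank, restricted isometry or strict complementarity condition, and the limit need not be a local minimizer. The constants implied by $O(\cdot)$ may depend on the sequence.

**Theorem 3.9.** *There is $q\in(0,1)$, depending only on $A,b,a,\beta$, such that the following hold for every sequence in Theorem 3.8.*

*i) If $\lambda_*<\bar\lambda$ and $\sum\lambda_k=\infty$, then*

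$$
\|y^k-y^*\|=O\Big(q^k+\sum_{j=0}^kq^{k-j}(\lambda_j-\lambda_*)\Big).
$$

*ii) If $\lambda_*=0$ and $\sum\lambda_k=\infty$, then $|y^*|$ is a $J$-anchor. Unless $x^*$ is the uniform distribution on $J$,*

$$
\liminf_{k\to\infty}\frac{\|y^k-y^*\|+\|y^{k-1}-y^*\|}{\lambda_k}>0 .
$$

*iii) If $\sum\lambda_k<\infty$, then $\|y^k-y^*\|=O\big(k^{-1/2}+\sum_{j\ge k/4}\lambda_j\big)$.*

*Proof.* Put $R_k=\sum_{j\ge k}d_j$, so that $\|y^k-y^*\|\le R_k$.

We prove ii) first. Since $\sum d_k<\infty=\sum\lambda_k$, we have $d_k/\lambda_{k+1}\to0$ along a subsequence. By (H2) and Lemma 3.3, $|y^*|$ is a $J$-anchor. For large $k$,

$$
\lambda_k\big(|J|-\|y^k\|_1^2\big)^{1/2}=\|v(\lambda_k,y^k)-v(0,y^k)\|\le\beta d_{k-1}+C\|y^k-y^*\|.
$$

Moreover, $\|y^*\|_1^2<|J|$ unless $x^*$ is uniform on $J$. This gives the lower bound.

i) If $\lambda_*=0$, use the chart at the anchor $|y^*|$. If $\lambda_*>0$, then (3.13) places $|y^*|$ within $\varrho$ of a $J$-anchor, and (3.6) gives $\Theta(\lambda_*,|y^*|)=0$. In both cases Lemma 3.7 applies to all large indices, and $(\xi^k,\zeta^k)\to0$. Let $k_1\to\infty$ in (3.10), and use $\|\xi^k\|\le Cd_{k-1}$. For large $k$ we get

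$$
R_k\le C(R_{k-1}-R_k+\lambda_k-\lambda_*).
$$

Thus $R_k\le q(R_{k-1}+\lambda_k-\lambda_*)$ with $q=C/(C+1)$. Iterating gives the claim.

iii) For large $k$, the point of $\mathcal V$ nearest to $f(y^k)$ is $f(y^*)$. So (3.7) and (3.9) give

$$
R_k\le Cd_k^{1/3}+\epsilon_k,\qquad\epsilon_k:=C\Big(\lambda_k^{1/3}+\sum_{j\ge k}\lambda_j\Big).
$$

Let $l=\lceil k/2\rceil$. If $R_j\le2\epsilon_j$ for some $j\in[l,k]$, then $R_k\le2\epsilon_l$. Otherwise $R_j-R_{j+1}\ge cR_j^3$ for $l\le j<k$. Then $R_{j+1}^{-2}\ge R_j^{-2}+2c$, and $R_k=O(k^{-1/2})$. It remains to note that

$$
\lambda_l^{1/3}=(l^{-1/2})^{2/3}(l\lambda_l)^{1/3}\le l^{-1/2}+l\lambda_l\le l^{-1/2}+2\sum_{j\ge l/2}\lambda_j .\qquad∎
$$

**Remark 3.10.** In the situation of [21, Theorem 3.9], with $\lambda_*<\bar\lambda$, part i) gives linear convergence with a ratio that does not deteriorate as $\lambda_*\downarrow0$. For $\lambda_k=(k+1)^{-\nu}$ with $0<\nu\le1$, it gives the rate $O(k^{-\nu})$. By part ii) this order is exact, except possibly for uniform limits.

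## 4 Extensions

In this section we show that the limit is typically sparse, and we carry the convergence theory over to stochastic matrices.

### 4.1 Sparsity of the limit

We follow the usual plan for avoiding saddle points [13, 16]: find a null set locally, then pull it back. Here the expansion may be only of order $\lambda_k\to0$, and Theorem 3.8 is what makes the error terms summable.

**Theorem 4.1.** *Fix a positive nonincreasing sequence $\lambda_k\to0$ with $\sum\lambda_k=\infty$. There is $\bar\alpha>0$, depending only on $A,b,\lambda_0$, such that the following holds for each $\alpha\in(0,\bar\alpha]$ and almost every $y^0\in\mathcal S$. The iterates $y^{k+1}=T_{\alpha,\lambda_{k+1}}(y^k)$ converge to a point $y^*$, and for all large $k$,*

$$
\operatorname{supp}y^k=\operatorname{supp}y^*=:J,\qquad|J|\le\operatorname{rank}A+1 .
$$

*Moreover, $x^*$ is the unique minimizer of $h$ on $\mathcal K_J$.*

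*Proof.* For $\alpha\le1/(L_f+1)$, the iterates form a descent sequence, as in Lemma 2.2. By Theorems 3.8 and 3.9, $|y^*|$ is a $J$-anchor, where $J$ is the eventual support. If $J=I$ and $E_0=\{0\}$, all assertions follow. Call every other $J$-anchor *unstable*. We show that almost no run ends at one.

*Step 1: pulling back null sets.* For small $\bar\alpha$, the maps $T_{\alpha,\lambda}$ with $\lambda\le\lambda_0$ commute with sign changes, preserve nonnegativity and have $w=y+O(\alpha)\ne0$. So we may assume $y\ge0$.

Let $J'\subset J$. At a point $y\in\Omega_J$ that is mapped into $\Omega_{J'}$, we have $\|y_{J'}\|>1/2$, and $T_{\alpha,\lambda}(y)$ is the normalization of $(y-\alpha\nabla f(y)-\alpha\lambda\mathbf 1)_{J'}$. On the compact set $\{y\in\mathcal S_J:\|y_{J'}\|\ge1/2\}$, this formula is an $O(\alpha)$ perturbation in $C^1$ of the submersion $y\mapsto y_{J'}/\|y_{J'}\|$. It is therefore a submersion for small $\bar\alpha$. Consequently, if a set meets every $\Omega_J$ in a null set of $\Omega_J$, so does its preimage under $T_{\alpha,\lambda}$.

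Fix an unstable $J$-anchor $y^*$. Let $Z_l$ be the set of points $y^l$ whose orbit from time $l$ stays in $\Omega_J$ and within $\varrho'$ of $y^*$. Taking a countable union, it suffices to show that $Z_l$ is null in $\Omega_J$ for some $\varrho'>0$ and all large $l$. The constants below may depend on $\alpha$.

*Step 2: the iteration in the chart.* Along such orbits, the next iterate is the normalization of $y-\tilde\alpha\operatorname{grad}F_J(\lambda,y)$, where $\tilde\alpha=\alpha/(1-\alpha\langle y,\nabla_yF_J\rangle)>0$. By (3.5) and Taylor's formula, in the coordinates $p=\Theta(\lambda,y)$ this map has the form

$$
p\mapsto p-M(\lambda,p)H_\lambda p,\qquad H_\lambda=\operatorname{diag}(\nabla^2Q,\,-2\lambda\,\mathrm{Id}),
$$

with a smooth matrix function $M$. The matrix $M(0,0)$ is $\tilde\alpha$ times the inverse metric. By Lemma 3.4, it equals $\operatorname{diag}(M_1,M_0)$ with symmetric positive definite blocks.

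For small $\bar\alpha$, the matrix $\mathrm{Id}-M_1\nabla^2Q$ is diagonalizable with positive eigenvalues different from $1$, of which $|J\setminus I|$ exceed $1$. Split the $\xi$-space into its expanding and contracting parts, and use Euclidean norms in an eigenbasis on each.

*Step 3: comparing two orbits.* Take two orbits that start in $Z_l$, and let $\delta^k$ be their difference in the chart $\Theta(\lambda_k,\cdot)$. Passing to the chart $\Theta(\lambda_{k+1},\cdot)$ changes this difference by $O(\Delta_k\|\delta^k\|)$. For the first orbit, $\|H_{\lambda_{k+1}}\Theta(\lambda_{k+1},y^k)\|\le Cd_k$ by (3.6) and (H2). Subtracting the two updates gives

$$
\delta^{k+1}=\delta^k-\tilde M_kH_{\lambda_{k+1}}\delta^k+O(D_k\|\delta^k\|),\qquad\|\tilde M_k-M(0,0)\|\le C(\varrho'+\lambda_l).
$$

Let $\delta^k_+,\delta^k_-,\delta^k_0$ be the expanding, contracting and $\zeta$ components. Put $V_k=\|\delta_+^k\|+\|\delta_0^k\|-\|\delta_-^k\|$. If $\varrho'+\lambda_l$ is small, then

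$$
V_{k+1}\ge V_k+c\big(\|\delta_+^k\|+\|\delta_-^k\|+\lambda_{k+1}\|\delta_0^k\|\big)-CD_k\|\delta^k\|.
$$

Suppose that $V_k>0$. Then $\|\delta^k\|\le C(V_k+\|\delta_-^k\|)$. Since $D_k\le2\varrho'+\lambda_l$ is small, we obtain

$$
V_{k+1}\ge(1+c\lambda_{k+1}-CD_k)V_k,\qquad CD_k\le\tfrac12 .
$$

Now $\sum\lambda_k=\infty$, while $\sum D_k<\infty$ by Theorem 3.8. So $V_l>0$ would force $V_k\to\infty$, which is impossible for bounded orbits.

Thus $\|\delta_+^l\|+\|\delta_0^l\|\le\|\delta_-^l\|$ for any two points of $Z_l$. In the chart, $Z_l$ is therefore a Lipschitz graph over a subset of the contracting subspace. That subspace has codimension $|J\setminus I|+\dim E_0\ge1$, so $Z_l$ is null. ∎

### 4.2 Stochastic matrix constraints

After vectorization, both matrix problems in [21, Section 4] have the form (1.1), with $[n]$ divided into blocks $B$ and one constraint $\sum_{i\in B}x_i=1$ for each block. The sphere becomes a product of spheres, and thresholding and normalization act block by block.

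**Theorem 4.2.** *Theorem 3.8 and parts i) and iii) of Theorem 3.9 hold on a product of spheres.*

*Proof.* For $i\in B$, put $s_i(x)=\partial_ih(x)-\sum_{j\in B}x_j\partial_jh(x)$, and replace $\|y\|_1$ in (2.1) by $\|y_B\|_1$. Impose the zero-sum conditions on $p$, $E_0$ and $E_1$ in each block. Take the arcs of Lemma 3.6 and the formula for $x_I$ in Lemma 3.4 block by block. Then (3.1), (3.3) and $u\perp E_0$ remain true, and $f$ is still independent of $w^0$, with the same Hessian in $\eta$.

The only estimate that changes is the bound in (3.2). It becomes $\|u\|\le C(\|r\|+\sum_i|s_i^*|x_i)$, and it is needed only in Lemma 3.3. There the extra term is $O(\lambda^2)$, so

$$
\|r\|^2\le O(\lambda\|r\|)+O\big(\lambda^2(\|r\|+\lambda^2)\big).
$$

This still gives $r=O(\lambda)$ and $u=O(\lambda)$. The remaining arguments are unchanged. ∎

## 5 Examples

We first show that the hypothesis of [21, Theorem 3.9] can fail for almost every start in an open set.

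**Example 5.1.** Let $n=2$, $A=\mathrm{Id}$, $b=(\frac12,\frac12)^T$, $\alpha_0=2$ and $\lambda_0\le10^{-2}$. Write $y=(\cos(t+\frac\pi4),\sin(t+\frac\pi4))^T$, and start from $|t_0|\le10^{-2}$. For $0\le\lambda\le\lambda_0$ and $|t|\le0.04$,

$$
F(\lambda,y)=\tfrac14\sin^22t+\sqrt2\,\lambda\cos t .
$$

This function is even, and its derivative is positive on $(0,0.04]$. For $|t|\le10^{-2}$ and $\alpha\le2$, the trial point $t^+$ satisfies

$$
\tan t^+=\frac{1-2\alpha\cos^2t}{1-2\alpha\sin^2t-\sqrt2\,\alpha\lambda/\cos t}\,\tan t .
$$

Hence $|t^+|\le4|t|$, and $|t^+|\ge2|t|$ when $\alpha=2$. So $|t_k|$ is nonincreasing, and the first trial is rejected whenever $t_k\ne0$. By Theorem 3.8, $t_k\to0$.

Only countably many pairs $(\alpha,\lambda)$ can occur, and each map $t\mapsto t^+$ is analytic and nonconstant. Thus, for all but countably many $t_0$, no $t_k$ vanishes. If such a run had $\lambda_*>0$, then $F\ge\lambda_*$, and the test for lowering $\lambda$ would succeed at every late iteration. This is a contradiction, so $\lambda_k\to0$.

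Next we show that the least squares structure cannot be replaced by semialgebraicity.

**Example 5.2.** *There is a polynomial $f$ of degree five on $\mathbb R^4$ for which a descent sequence with positive entries and $\lambda_k\in\{\rho_3^j:j\ge0\}$ does not converge.*

Fix a nonuniform point $\bar y\in\Omega_{[4]}$, and put $u=\mathbf 1^T(\bar y-y)$. Choose affine functions $w,z$ vanishing at $\bar y$ such that $(u,w,z)$ is a chart of $\mathcal S$ near $\bar y$. Let

$$
f=u^4+\tfrac12zuw(3u^2-w^2).
$$

Up to a term independent of $y$, we have $F=f-\lambda u$. We work in the region $0<u\le\eta$, $|w|\le u$, $|z|\le2\eta$, with $\eta$ small. There (H3) is trivial, and it suffices to verify (H1) and (H2) in the chart.

Suppose that the current point is $(u_0,-\sigma u_0,z)$, where $\sigma=\pm1$ and $\sigma z\in[\eta,2\eta]$. Lower $\lambda$ to a power of $\rho_3$ not exceeding $u_0^3/4$, and perform two moves.

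*First move.* Go along the segment to $(u_0/2,\sigma u_0/2,z)$ in $\lceil u_0^{-2}\rceil$ equal steps. On this segment,

$$
u_0^3/8\le\partial_uF\le5u_0^3,\qquad|\partial_wF|+|\partial_zF|=O(\eta u_0^3).
$$

The steps and the gradients have size of order $u_0^3$, and each step lowers $F$ by an amount of order $u_0^6$. So (H1) and (H2) hold with constants independent of $u_0$.

*Second move.* On the plane $w=\sigma u$ we have $\partial_wF=0$ and $F=\phi(u,z):=(1+\sigma z)u^4-\lambda u$. Stay in this plane and take unit gradient steps for $\phi$:

$$
u\leftarrow u-4(1+\sigma z)u^3+\lambda,\qquad\sigma z\leftarrow\sigma z-u^4 .
$$

Since $\|\nabla^2\phi\|\le1$ in the region, (H1) and (H2) hold with absolute constants. The update of $u$ is increasing in $u$ and maps $[(\lambda/8)^{1/3},u_0/2]$ into itself. So $\sigma z$ falls by between $(\lambda/8)^{4/3}$ and $\eta^4$ per step, and it enters $[-2\eta,-\eta]$ after finitely many steps.

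We are now in the initial situation with $-\sigma$ in place of $\sigma$. Repeating the construction makes $z$ pass between values $\ge\eta$ and values $\le-\eta$ infinitely often. This sequence is not claimed to be a run of Algorithm 1, but it satisfies all of Definition 2.1.

## 6 Concluding remarks

We have shown that the geometric proximal gradient method converges with no assumption on the behavior of its regularization parameter, and that its length is uniformly bounded. For small or vanishing parameters we obtained rates that hold for all data.

The constants $\bar\lambda$, $C_\Lambda$ and $q$ come from compactness and are not explicit. When $\lambda_k\to0$, the limit minimizes $h$ on its own face but need not solve (1.1), since thresholding can remove a needed coordinate for good. Theorem 4.1 is proved for parameters fixed in advance, and we leave its analogue for the adaptive rule open.

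## Appendix

We state the three classical results used above.

**Lemma A.1** (Hoffman [7]). *For every matrix $G$ there is a constant $H$ such that $\operatorname{dist}(p,\{p':Gp'\le g\})\le H\|\max(Gp-g,0)\|$ for all $p$ and all $g$ for which the set is nonempty.*

**Lemma A.2** (Morse lemma with parameters [8, Appendix C.6]). *Let $\phi(\eta,\pi)$ be smooth near $(0,0)$, with $\nabla_\eta\phi(0,0)=0$ and $\nabla_\eta^2\phi(0,0)$ invertible. Near the origin, the equation $\nabla_\eta\phi=0$ has a unique solution $\eta(\pi)$, which is smooth. There is a smooth map $\xi(\eta,\pi)$, with $\xi(\eta(\pi),\pi)=0$ and $\partial_\eta\xi$ invertible, such that*

$$
\phi(\eta,\pi)=\phi(\eta(\pi),\pi)+\sum_i\pm\xi_i^2 .
$$

*The signs are those of the eigenvalues of $\nabla_\eta^2\phi(0,0)$.*

**Lemma A.3** (Łojasiewicz [15], with a finite covering). *A real analytic function $\phi$ on a compact analytic submanifold of $\mathbb R^n$ has a finite set $\mathcal W$ of critical values. There are $\theta\in(0,1)$ and $C>0$ such that $\operatorname{dist}(\phi(y),\mathcal W)^\theta\le C\|\operatorname{grad}\phi(y)\|$ on the whole manifold.*

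## References

[1] H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137 (2013), 91–129.

[2] J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, *Math. Program.* 146 (2014), 459–494.

[3] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, *SIAM J. Optim.* 15 (2005), 555–572.

[4] P. Chen, J. Zhu, J. Zhu, X. Wang, Simplex constrained sparse optimization via tail screening, *J. Mach. Learn. Res.* 26(159) (2025), 1–38.

[5] F. Esposito, A. Ang, Optimization on the oblique manifold for sparse simplex constraints via multiplicative updates, arXiv:2503.24075.

[6] P. Frankel, G. Garrigos, J. Peypouquet, Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates, *J. Optim. Theory Appl.* 165 (2015), 874–900.

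[7] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.

[8] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer, 1985.

[9] Y. Hu, C. Li, K. Meng, X. Yang, Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems, arXiv:1708.07010.

[10] W. Huang, K. Wei, Riemannian proximal gradient methods (extended version), arXiv:1909.06065.

[11] C. Josz, Global convergence of the gradient method for functions definable in o-minimal structures, *Math. Program.* 202 (2023).

[12] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998), 769–783.

[13] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht, Gradient descent only converges to minimizers, *Proc. COLT*, 2016.

[14] Q. Li, D. McKenzie, W. Yin, From the simplex to the sphere: faster constrained optimization using the Hadamard parametrization, arXiv:2112.05273.

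[15] S. Łojasiewicz, Une propriété topologique des sous-ensembles analytiques réels, in *Les Équations aux Dérivées Partielles*, CNRS, Paris, 1963, 87–89.

[16] A.-A. Muşat, N. Boumal, A non-autonomous center-stable set theorem for saddle avoidance in optimization, arXiv:2603.02782.

[17] W. Ouyang, Variational properties and KL exponent of square-transformed polyhedral composite optimization, arXiv:2506.10110.

[18] J. Pan, M. Yan, Efficient sparse probability measures recovery via Bregman gradient, arXiv:2403.02861.

[19] T. Tang, K.-C. Toh, Optimization over convex polyhedra via Hadamard parametrizations, arXiv:2410.23874.

[20] M. Tao, Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework, arXiv:2609.28306.

[21] G. Xiao, Z.-J. Bai, A geometric proximal gradient method for sparse least squares regression with probabilistic simplex constraint, arXiv:2107.00809.

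[22] J. Xu, G. Li, T. K. Pong, Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods, arXiv:2610.26263.
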